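# Synthesis-Sparse Recovery is NP-Hard under the Dictionary Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restricted isometry property adapted to a tight frame guarantees efficient recovery of analysis-sparse signals. It is proved here that it gives no such guarantee for synthesis-sparse signals, unless NP = RP. In dimension $n$, this holds even if the sparsity is $n^\varepsilon$, the restricted isometry constant is at most $\varepsilon$ at an order proportional to $n$, the measurements are exact, their number is $n-O(1)$, and a relative error $1-\varepsilon$ is tolerated. The proof encodes satisfying assignments as sparse null vectors of a matrix without creating other null vectors, even of much larger support. It also yields the NP-hardness of recovering $m^\varepsilon$-sparse vectors from $m\times N$ matrices in general position, and of decoding linear codes far inside the unique decoding radius.

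*Key words and phrases:* compressive sensing, synthesis sparsity, restricted isometry property adapted to a dictionary, tight frames, NP-hardness, lossless expanders.

*AMS classification:* 42C15, 68Q17, 94A12, 94B35.

## 1 Introduction

Let $\mathbf D\in\mathbb C^{n\times N}$ be a tight frame, i.e., $\mathbf D\mathbf D^*=\mathbf I_n$. A signal $\mathbf f\in\mathbb C^n$ is called

- $s$-synthesis-sparse if it is a linear combination of $s$ columns of $\mathbf D$,
- $s$-analysis-sparse if $\mathbf D^*\mathbf f$ has at most $s$ nonzero entries.

The signal is observed through $\mathbf y=\mathbf A\mathbf f+\mathbf e\in\mathbb C^m$. Following [8], we let $\delta_t^{\mathbf D}$ be the least $\delta\ge0$ for which

$$(1-\delta)\|\mathbf g\|_2^2\le\|\mathbf A\mathbf g\|_2^2\le(1+\delta)\|\mathbf g\|_2^2\qquad\text{for all $t$-synthesis-sparse }\mathbf g.\tag{D-RIP}$$

Foucart [13] showed that, when $\delta_{6s}^{\mathbf D}<1/2$, iterative hard thresholding produces an estimate obeying

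$$\|\mathbf f-\widehat{\mathbf f}\|_2\le c\,\frac{\sigma_s(\mathbf D^*\mathbf f)_1}{\sqrt s}+d\,\|\mathbf e\|_2,\tag{1}$$

where $\sigma_s(\cdot)_1$ is the $\ell_1$-error of best $s$-term approximation. This matches the guarantee of [8] for $\ell_1$-minimization.

The hypothesis and the conclusion concern different signals. The condition $\delta^{\mathbf D}_{2s}<1$ ensures that every $s$-synthesis-sparse signal is stably determined by its measurements, but (1) is informative only near analysis-sparse signals. The algorithms of [6, 11, 15] do treat synthesis-sparse signals, but they call an oracle for near-best approximation, whose implementation is raised as an open problem in [11]. The oracle is avoided in [13] by settling for (1). One would like to know whether some efficient algorithm can avoid the oracle and still recover synthesis-sparse signals. The answer is negative, even under hypotheses far stronger than the usual ones.

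**Theorem 1.** *For every $\varepsilon\in(0,1)$, there are $c_\varepsilon>0$ and an integer $p$ such that, unless NP = RP, no randomized polynomial-time algorithm performs the following task with probability at least $2/3$. The input consists of an integer $s$ and of $\mathbf D,\mathbf A,\mathbf y$ with rational entries, which are promised to satisfy*

$$\mathbf D\mathbf D^*=\mathbf I_n,\qquad N\le n^C,\qquad m=n-p+1,\qquad \delta^{\mathbf D}_{\lceil c_\varepsilon n\rceil}\le\varepsilon,\qquad s\le n^\varepsilon,$$

*and $\mathbf y=\mathbf A\mathbf f$ for some $s$-synthesis-sparse $\mathbf f$. The output is any vector $\widehat{\mathbf f}$ with*

$$\|\mathbf f-\widehat{\mathbf f}\|_2\le(1-\varepsilon)\|\mathbf f\|_2 .$$

Note that $\widehat{\mathbf f}=\mathbf 0$ already achieves relative error one, and that $\widehat{\mathbf f}$ need not be sparse. Hardness results for sparse approximation, such as [2, 18, 19], constrain the sparsity of the output, so they do not apply to this task. The lower bounds of [7, 17] allow arbitrary outputs and concern Gaussian designs, but they rest on average-case conjectures and stop at about $s^2$ measurements. We refer to [9] for a recent account and for an algorithm that handles random supports. Theorem 1 is a worst-case statement about pairs $(\mathbf D,\mathbf A)$. It makes no claim about a Gaussian $\mathbf A$ drawn independently of $\mathbf D$.

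The difficulty lies in honoring the promise (D-RIP). We need hard instances with one $s$-sparse null vector and no other null direction of sparsity up to $s^{1/\varepsilon}$. Inapproximability results for sparse null vectors [5] separate instances having a sparse solution from instances having none, which does not give this uniqueness. (I recall that polynomial inapproximability factors for the nearest codeword and closest vector problems were announced by OpenAI in 2026. No priority is claimed for such factors, and that work is not used.) For linear codes, decoding was shown in [12] to be hard slightly beyond half the minimum distance. To my knowledge, the range below half the distance, reached in Corollary 7, was open.

The letter $C$ stands for large absolute constants that may differ between occurrences. We use the theorem of Valiant and Vazirani [22] in this form: if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of any 3-CNF formula having exactly one satisfying assignment, then NP = RP. Section 2 builds an encoding of quasipolynomial size. Section 3 brings the size down to a polynomial. Section 4 turns the encoding into a tight frame and proves Theorem 1.

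## 2 Gluing along Direct Sums

We first describe the idea. A string $x\in\mathbb F_2^k$ is encoded by a $1$-sparse vector of length $2^k$, which is too long. So we cut $x$ into halves $x_1,x_2$ and encode the shorter strings $(Lx_1,x_2)$ and $(x_1,Lx_2)$, where $L$ runs through a family of hash maps. Linear equations force these encodings to agree on the pairs $(Lx_1,L'x_2)$. It turns out that all sparse solutions of the equations are combinations of honest encodings, so the process can be iterated.

Throughout Sections 2 and 3, $\mathbb K$ is an arbitrary field, $t\ge C$ is a power of two, and

$$\ell:=2\log_2t,\qquad \rho:=4\ell+3,\qquad\gamma:=10^{-4}.$$

A *table* on a finite set $X$ is a function $\mu:X\to\mathbb K$, and $\|\mu\|_0$ is the size of its support. Its *image* under $\pi:X\to Y$ is the table

$$(\pi\mu)(y):=\sum_{x:\,\pi(x)=y}\mu(x).$$

The hash maps come from the expanders of Guruswami, Umans, and Vadhan [16], whose linearity in characteristic two was noted in [10].

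**Lemma 2.** *Suppose that $4k\ell^2/\gamma\le t^2$. In time polynomial in $k$ and $\ell$, one can construct linear maps $L_1,\dots,L_q:\mathbb F_2^k\to\mathbb F_2^{4\ell}$, with $2\le q\le(4k\ell^2/\gamma)^2$, such that*

$$\frac1q\sum_{y=1}^q\big(|S|-|L_y(S)|\big)\le\gamma|S|\tag{2}$$

*for every $r\ge1$ and every $S\subseteq(\mathbb F_2^k)^r$ with $|S|\le t^2$. Here $L_y$ acts on each of the $r$ components.*

*Proof.* Let $h$ be the least power of two with $h\ge2k\ell^2/\gamma$, so that $h\le2^\ell$. Set $q:=h^2$ and $u:=\lceil\ell/\log_2h\rceil\le\ell$. Take an irreducible polynomial $Q$ of degree $k$ over $\mathbb F_q$, which can be done in polynomial time in characteristic two. For $y\in\mathbb F_q$ and $\deg P<k$, define

$$L_y(P):=\big((P^{h^i}\bmod Q)(y)\big)_{0\le i<u}.$$

According to [16, Theorem 3.3], any set $S$ of at most $h^u$ such polynomials satisfies

$$\sum_y|L_y(S)|\ge\big(q-(k-1)(h-1)u\big)|S|.$$

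Note that $h^u\ge t^2$. The maps are $\mathbb F_2$-linear and have $2u\log_2h\le4\ell$ output bits. We restrict them to polynomials with coefficients in $\mathbb F_2$. For $r=1$, the left-hand side of (2) is then at most $(k\ell/h)|S|\le\gamma|S|/(2\ell)$. Since it vanishes when $|S|=1$, it is at most $(\gamma/\ell)(|S|-1)$ for nonempty $S$.

We now show by induction on $r$ that it is at most $(\gamma/\ell)|S|\log_2|S|$, which implies (2). Split $S$ into classes according to the first component. Let these components be $x_1,x_2,\dots$, ordered so that the class sizes satisfy $n_1\ge n_2\ge\cdots$. Call $j$ *lost* if $L_yx_j=L_yx_i$ for some $i<j$, and let $p_j$ be the probability of this event for a uniform $y$. The case $r=1$ gives $\sum_{j\le J}p_j\le(\gamma/\ell)(J-1)$ for all $J$. Summation by parts then yields $\sum_jn_jp_j\le(\gamma/\ell)\sum_{j\ge2}n_j$.

Classes that are not lost have disjoint images. By the induction hypothesis, the left-hand side of (2) is therefore at most

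$$\frac\gamma\ell\Big(\sum_{j\ge2}n_j+\sum_{j\ge1}n_j\log_2n_j\Big)\le\frac\gamma\ell|S|\log_2|S|,$$

where we used $2n_j\le|S|$ for $j\ge2$. □

At most $2(|S|-|L_y(S)|)$ points of $S$ share their image with another point of $S$. As in the theory of expander codes [21], the remaining points cannot cancel. Since $q(1-2\gamma)\ge1$, we obtain

$$\sum_y\|L_y\mu\|_0\ge\|\mu\|_0\qquad\text{whenever }\|\mu\|_0\le t^2.\tag{3}$$

Both (2) and (3) remain true if further output coordinates are appended to the maps $L_y$.

Consider now a list of linear maps $\pi_j:X\to Y_j$ between finite vector spaces over $\mathbb F_2$, with repetitions allowed. A family of tables $z_j$ on the spaces $Y_j$ is *compatible* if $\varphi z_i=\psi z_j$ whenever $i\ne j$ and $\varphi,\psi$ are linear maps with $\varphi\pi_i=\psi\pi_j$. In particular, $\pi_i=\pi_j$ forces $z_i=z_j$. For each pair $i,j$, it is enough to impose the condition for the two natural maps into

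$$(Y_i\oplus Y_j)\big/\{(\pi_ix,\pi_jx):x\in X\},$$

because every admissible pair $\varphi,\psi$ factors through them. Thus compatibility is an explicit system of homogeneous linear equations with coefficients $0,\pm1$.

The *weight* of the family is $\sum_j\|z_j\|_0$. We say that the list is *rigid* if every compatible family of weight $W\le t^2$ has the form $(\pi_j\mu)_j$ for a table $\mu$ on $X$ with $\|\mu\|_0\le W$. The following standard fact will be used over both $\mathbb K$ and $\mathbb F_2$.

**Lemma 3.** *Let $P_1,P_2$ be injective linear maps acting on different factors of a tensor product. If tensors $M_1,M_2$ satisfy $P_2M_1=P_1M_2$, then there is a unique tensor $M$ with $M_1=P_1M$ and $M_2=P_2M$.*

*Proof.* Let $R_1$ be a left inverse of $P_1$ and put $M:=R_1M_1$. Then $P_2M=R_1P_1M_2=M_2$. Hence $P_2P_1M=P_1M_2=P_2M_1$, which gives $P_1M=M_1$. Uniqueness follows from injectivity. □

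The iteration is carried out next, in the spirit of proof composition [3].

**Theorem 4.** *Let $k_0\ge10\rho$ satisfy the hypothesis of Lemma 2, and let $q$ be the corresponding number of maps. If $\dim X\le k_0$, then any list of $e\ge1$ linear maps $X\to\mathbb F_2^\rho$ is contained in a rigid list of at most $e\,q^{C\ln k_0}$ maps, all with targets of dimension at most $10\rho$. This list is computable in time polynomial in the stated bound.*

*Proof.* We regard the $L_y$ as maps into $\mathbb F_2^\rho$, defined by restriction on any space of dimension at most $k_0$. We prove by induction on $j$ that $2e(3q^3)^j$ maps suffice when $k:=\dim X\le10\rho(4/3)^j$. If $k\le10\rho$, we append the identity of $X$, whose table serves as $\mu$.

Otherwise, write $X=X_1\oplus X_2$ with both dimensions at most $\lceil k/2\rceil$. Let $\alpha$ run through the $eq$ maps $(L_y,\tau|_{X_1})$ on $X_1$, where $\tau$ belongs to the given list. Let $\beta$ run through the $q$ maps $L_y$ on $X_2$. The maps $\alpha\oplus I$ and $I\oplus\beta$ take values in

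$$V_\alpha:=\mathbb F_2^{2\rho}\oplus X_2\qquad\text{and}\qquad V_\beta:=X_1\oplus\mathbb F_2^\rho,$$

whose dimensions are at most $\lceil k/2\rceil+2\rho\le3k/4$. We apply the induction hypothesis

- on each $V_\alpha$, to the $q^2$ maps $L_y\circ(I\oplus\beta)$ and to the map $(w,w',x_2)\mapsto w'+\tau x_2$, where $\tau$ is the map occurring in $\alpha$,
- on each $V_\beta$, to the $eq^2$ maps $L_y\circ(\alpha\oplus I)$.

We compose the resulting lists with $\alpha\oplus I$ and $I\oplus\beta$, respectively, and concatenate them. The new list contains every $\tau$. Its length is as required, since $eq(q^2+1)+eq^3\le3eq^3$.

Take a compatible family of weight $W\le t^2$. Its parts are compatible for the lists on the spaces $V_\alpha$ and $V_\beta$. They therefore come from tables $\mu_\alpha$ and $\mu_\beta$ satisfying

$$\sum_\alpha\|\mu_\alpha\|_0+\sum_\beta\|\mu_\beta\|_0\le W.$$

For given $\alpha$ and $\beta$, the map $L_y\circ(\alpha\oplus\beta)$ occurs in both corresponding parts of the list. Hence $(I\oplus\beta)\mu_\alpha-(\alpha\oplus I)\mu_\beta$ has zero image under each $L_y$, and (3) implies

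$$(I\oplus\beta)\mu_\alpha=(\alpha\oplus I)\mu_\beta\qquad\text{for all }\alpha,\beta.\tag{4}$$

Let $S_1\subseteq X_1$ collect the first components of the support points of all the $\mu_\beta$. Let $S_2\subseteq X_2$ collect the last components of the support points of all the $\mu_\alpha$. Both sets have size at most $t^2$. By (3), the operators $P_1:v\mapsto(\alpha v)_\alpha$ on $\mathbb K^{S_1}$ and $P_2:v\mapsto(\beta v)_\beta$ on $\mathbb K^{S_2}$ are injective.

In view of (4), Lemma 3 provides a table $\mu$ on $S_1\times S_2$ with $(\alpha\oplus I)\mu=\mu_\alpha$ and $(I\oplus\beta)\mu=\mu_\beta$ for all $\alpha,\beta$. This table induces the whole family. Applying (3) to each slice $\mu(\cdot,x_2)$ finally gives $\|\mu\|_0\le\sum_\alpha\|\mu_\alpha\|_0\le W$. □

## 3 Gluing along Tensor Products

Applied directly to an assignment of $\nu$ variables, Theorem 4 would use $\nu^{\Omega(\ln\nu)}$ tables. We shall instead apply it to much shorter pieces, which are assembled by a second gluing argument. The use of three directions, and the removal of heavy vertices below, are borrowed from the local testing of tensor codes [4, 23]. Here they must cope with superpositions of many strings, including cancellations.

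Take the maps $L_y$ of Lemma 2 on $U:=\mathbb F_2^\rho\otimes\mathbb F_2^\rho$. Append to each of them three entries of its input, in all possible ways. This gives a list $\mathcal H$ of $H\le\rho^C$ maps $U\to\mathbb F_2^\rho$.

Let $X=U\otimes U\otimes U\otimes Z$, where $Z$ is any finite vector space over $\mathbb F_2$. Let $V_1,V_2,V_3$ be disjoint copies of $\mathcal H$, viewed as the vertex classes of a complete tripartite graph. For $v\in V_i$, write $\pi_v$ for the application of $v$ to the $i$th tensor factor. Maps from different classes commute, and (2) holds on average over each class.

**Lemma 5.** *For each vertex $v$, let $\mu_v$ be a table on the target of $\pi_v$ with $\|\mu_v\|_0\le u$, where $3Hu\le t^2$. Suppose that $\pi_w\mu_v=\pi_v\mu_w$ for every edge $vw$. Then there is a table $\mu$ on $X$ with $\|\mu\|_0\le2u$ and $\pi_v\mu=\mu_v$ for all $v$.*

*Proof.* Let $W:=\sum_v\|\mu_v\|_0$. Assuming only $0<W\le t^2$ and the edge identities, we shall find $x\in X$ and $c\ne0$ such that

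$$\mu_v(\pi_vx)=c\qquad\text{for at least $9H/4$ of the $3H$ vertices}.\tag{5}$$

Subtracting the images of $c\,\mathbf 1_{\{x\}}$ then preserves the edge identities and lowers $W$ by at least $3H/2$. All the tables vanish after at most $2u$ such subtractions, which proves the lemma.

*Step 1: flags.* For a triangle $T$, the three tables at its vertices have a common image $\mu_T$, obtained by applying the two remaining maps. An *incidence* is a triple $(T,v,a)$ with $v\in T$ and $a\in\operatorname{supp}\mu_v$. There are $H^2W$ incidences. We say that $a$ lies *over* its image under the two remaining maps, and we call the incidence *crowded* if another support point of $\mu_v$ has the same image. Two applications of (2) show that at most $4\gamma H^2W$ incidences are crowded.

A *flag* consists of a triangle and a point over which each of the three tables has exactly one support point. We call $a\in\operatorname{supp}\mu_v$ and $b\in\operatorname{supp}\mu_w$ *matching* if $\pi_wa=\pi_vb$. Flags have two properties.

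(a) If a flag contains $a$ at $v$, and if $b\in\operatorname{supp}\mu_w$ matches $a$ at another vertex $w$ of its triangle, then the flag contains $b$. Indeed, $a$ and $b$ lie over the same point.

(b) The three support points of a flag carry the same value and match pairwise. Indeed, each carries the corresponding value of $\mu_T$. Moreover, $(\pi_v\mu_w)(\pi_wa)=(\pi_w\mu_v)(\pi_wa)=\mu_v(a)\neq0$. So some support point of $\mu_w$ matches $a$, and (a) applies.

An uncrowded incidence lies over a support point of $\mu_T$, over which all three tables must have support points. If this does not produce a flag, then at least two crowded and at most two uncrowded incidences lie over that point. Consequently, at most $8\gamma H^2W$ incidences belong to no flag. We call these *stray*. In particular, there are at least $H^2W/4$ flags.

*Step 2: propagation from one flag.* Choose a uniformly random flag, with vertices $v_i\in V_i$ and support points $a_i$. Independently, choose uniform vertices $w_i\in V_i$. For $\emptyset\ne I\subsetneq\{1,2,3\}$, let $T_I$ be the triangle obtained by replacing $v_i$ with $w_i$ for $i\in I$.

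Fix $l\notin I$. A flag is determined by its triangle and by $a_l$. So each incidence arises as $(T_I,v_l,a_l)$ from at most $H^{|I|}$ choices of the flag and of $(w_i)_{i\in I}$. This incidence is therefore stray with probability at most

$$\frac{8\gamma H^2W\cdot H^{|I|}}{(H^2W/4)\,H^{|I|}}=32\gamma.$$

There are nine pairs $(I,l)$. Thus we can fix the flag so that, with probability at least $1-288\gamma$ over the $w_i$, none of the nine incidences is stray. Let $c$ be the value carried by this flag.

For $w\in V_i$, let $b_w$ be the support point such that replacing $(v_i,a_i)$ by $(w,b_w)$ gives a flag, if there is one. It is unique, and $\mu_w(b_w)=c$.

Suppose that none of the nine incidences is stray, and let $\{i,j,l\}=\{1,2,3\}$. By (a), the flag containing $(T_{\{i\}},v_l,a_l)$ also contains $a_j$, so $b_{w_i}$ is defined. Next, $b_{w_i}$ and $b_{w_j}$ both match $a_l$. By (a), they belong to the flag containing $(T_{\{i,j\}},v_l,a_l)$, and by (b), they match each other.

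Call an edge $ww'$ *bad* unless $b_w$ and $b_{w'}$ are defined and match. We have shown that there are at most $864\gamma H^2$ bad edges.

*Step 3: removal of heavy vertices.* Call a vertex *heavy* if it belongs to at least $H/3$ bad edges, and *light* otherwise. There are at most $5184\gamma H<3H/4$ heavy vertices, and $b_w$ is defined for every light $w$.

Applied to a set of two points, (2) shows that distinct points are merged by at most $2\gamma H$ maps of a class. Suppose that an edge $ww'$ between light vertices were bad. Then $\pi_{w'}b_w$ and $\pi_wb_{w'}$ would remain distinct under $\pi_{w''}$ for at least $(1-2\gamma)H$ vertices $w''$ of the third class. For each of these, one of the edges $ww''$ and $w'w''$ would be bad, contradicting lightness. Hence $b_w$ and $b_{w'}$ match along every edge between light vertices.

Each class has more than $H/4$ light vertices, so the map $P_i$ obtained by stacking the light maps of $V_i$ is injective on $U$. Stack the corresponding $b_w$ into a tensor $M_i$. We have just proved that $P_jM_i=P_iM_j$ for $i\ne j$. Lemma 3, applied to the pairs $(1,2)$ and $(1,3)$, gives $x\in X$ with $P_ix=M_i$ for all $i$. The two applications give the same $x$ because $P_1$ is injective. Thus $\pi_wx=b_w$ for every light $w$, which is (5). □

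We can now state the main result of this section.

**Theorem 6.** *Given a 3-CNF formula with $\nu$ variables and a power of two $t\ge\max\{\nu^3,C\}$, one can compute deterministically, in time $t^C$, an integer*

$$s\le\nu^C\exp\big(C(\ln\ln t)^4\big)$$

*and matrices $\mathbf\Phi,\mathbf\Psi$ with entries $0,\pm1$ and with $M\in[t,t^C]$ columns, such that the following holds over every field.*

*(i) To each satisfying assignment $a$ corresponds a vector $\mathbf x_a\in\{0,1\}^M$ with $s$ ones, for which $\mathbf\Phi\mathbf x_a=\mathbf 0$ and $\mathbf\Psi\mathbf x_a=(1,a)$.*

*(ii) Every $t$-sparse vector in $\ker\mathbf\Phi$ is a linear combination of the $\mathbf x_a$.*

*Proof.* Let $d\ge2$ be the least power of two with $\rho^d\ge\nu$. Then $\rho^d\le(\nu\rho)^2$ and $d\le\ell$. We identify assignments with elements of $X:=(\mathbb F_2^\rho)^{\otimes d}$, adding clauses that force the unused coordinates to zero.

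*The construction.* Place the $d$ tensor factors at the leaves of a complete binary tree, as in recursive tensor sketching [1]. A *state* $\sigma$ is a set of *processed* internal nodes, closed under taking internal descendants, together with a map from $\mathcal H$ at each processed node. Applying these maps from the leaves upward defines a linear map $\pi_\sigma:X\to X_\sigma$. If $j$ internal nodes are unprocessed, then $X_\sigma=(\mathbb F_2^\rho)^{\otimes(j+1)}$. There are at most $(H+1)^d\le(\nu\rho)^C$ states.

An unprocessed internal node is *available* if its children are leaves or are processed. A state is *complete* if it has no available node, and *narrow* if it has at most two. Every unprocessed internal node is available or is an ancestor of an available node. For narrow $\sigma$, this gives

$$\dim X_\sigma\le k_0:=\rho^{1+2\log_2d}\le\exp(C\ln^2\ell).$$

For each narrow $\sigma$, apply Theorem 4 on $X_\sigma$ to all the maps $X_\sigma\to\mathbb F_2^\rho$ that complete $\sigma$. Compose the resulting list with $\pi_\sigma$, and concatenate over all narrow states. The number $s$ of maps obtained is at most $(\nu\rho)^C\exp(C\ln^4\ell)$, as required. A family of tables for this list is a vector of length $M$, where $t\le M\le s\,2^{10\rho}\le t^C$.

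Any three coordinates of $X$ can be displayed as the last three output bits of a complete state, whatever the indices $y$ at its nodes. To do so, let the appended entries select the relevant positions in the leaves at the bottom level. At higher levels, let the $i$th appended entry be the entry in position $(4\ell+i,4\ell+i)$.

The rows of $\mathbf\Phi$ express two kinds of equations. First, the tables must be compatible. Second, whenever the last three bits of a complete state display the variables of a clause, the table of this state must vanish at all points violating the clause. The first row of $\mathbf\Psi$ sums the entries of one table. Each further row takes a table displaying a given variable, and sums its entries at the points where this variable equals one. Property (i) holds with $\mathbf x_a$ defined as the family of images of $\mathbf 1_{\{a\}}$.

*Proof of (ii).* We record a uniqueness principle.

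> (U) Let $\mu\neq0$ be a table on $X_\sigma$ with $\|\mu\|_0\le t^2$, and prescribe the appended entries at all unprocessed nodes. Then some completion with these entries sends $\mu$ to a nonzero table.

Indeed, we process the nodes one by one, and (3) provides each time an index $y$ that keeps the image nonzero.

Let now $\mathbf z\in\ker\mathbf\Phi$ be $t$-sparse. By compatibility, it assigns a well-defined table $z_\omega$ to each complete state $\omega$. We claim that every state $\sigma$ with $j$ unprocessed nodes carries a table $\mu_\sigma$ on $X_\sigma$, with $\|\mu_\sigma\|_0\le2^jt$, whose image under each completion $\omega$ is $z_\omega$. Note that $3H2^d\le t$, because $t\ge\max\{\nu^3,C\}$.

For narrow states, the claim follows from rigidity, and we choose $\mu_\sigma$ to induce the whole part of $\mathbf z$ associated with $\sigma$. For other states, we argue by induction on $j$. Select three available nodes, which exhibits $X_\sigma$ as $U\otimes U\otimes U\otimes Z$. The states obtained by processing one of these nodes carry tables $\mu_v$ with $\|\mu_v\|_0\le2^{j-1}t$. For an edge $vw$, the tables $\pi_w\mu_v$ and $\pi_v\mu_w$ have the same images under all completions, so they coincide by (U). Lemma 5 then supplies $\mu_\sigma$.

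Let $\mu$ be the table on $X$ obtained for the empty state. By (U), $\pi_\sigma\mu=\mu_\sigma$ for all narrow $\sigma$, so $\mu$ induces all of $\mathbf z$. Finally, fix a clause and restrict $\mu$ to the assignments violating it. This restriction has zero image under every complete state displaying the clause, hence it is zero by (U). Therefore $\mathbf z=\sum_a\mu(a)\mathbf x_a$, where $a$ runs through the satisfying assignments. □

The number of rows is easily reduced. Let $\mathbf B$ be an integer matrix with $M$ columns. Let $\mathbf G$ have $t$ rows and independent entries, uniform in a range of at least $t(2M)^t$ integers. By the Schwartz–Zippel lemma and a union bound, with probability at least $1-2^{-t}$,

$$\operatorname{rank}(\mathbf G\mathbf B_S)=\operatorname{rank}(\mathbf B_S)\qquad\text{for every set $S$ of $t$ columns}.\tag{6}$$

**Corollary 7.** *Let $\varepsilon>0$, and let $\mathbb K$ be $\mathbb Q$ or a fixed finite field. Unless NP = RP, no randomized polynomial-time algorithm recovers all $t^\varepsilon$-sparse vectors $\mathbf x$ from $(\mathbf B,\mathbf B\mathbf x)$ under the promise that any $t$ columns of $\mathbf B$ are linearly independent. Over $\mathbb Q$, one may also require that $\mathbf B$ have exactly $t$ rows.*

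*Proof.* Apply Theorem 6 to a uniquely satisfiable formula, with $t$ polynomial in $\nu$ and large enough that $s\le t^\varepsilon$. Let $\mathbf B$ consist of $\mathbf\Phi$ and of the first row of $\mathbf\Psi$. By (i) and (ii), $\mathbf B$ has no nonzero $t$-sparse null vector. The vector $\mathbf B\mathbf x_a=(\mathbf 0,1)$ is known, and $\mathbf x_a$ reveals $a$, so [22] applies. For the last assertion, replace $\mathbf B$ by $\mathbf G\mathbf B$ and use (6). □

## 4 Tight Frame Dictionaries

We now arrange for $p$ almost orthonormal signals to have the same measurements, with only one of them synthesis-sparse. Vectors of $\mathbb C^n$ are split as $\mathbf h=(\mathbf h_0,\mathbf h_1)\in\mathbb C^p\oplus\mathbb C^{n-p}$. The measurement matrix will be a small perturbation of

$$\mathbf A_0\mathbf h:=\Big(\sum_{i=1}^p(\mathbf h_0)_i,\ \mathbf h_1\Big)\in\mathbb C^{n-p+1},\qquad\|\mathbf A_0\|_{2\to2}=\sqrt p.$$

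Standard basis vectors are denoted by $\mathbf b_1,\mathbf b_2,\dots$.

**Theorem 8.** *Fix an integer $p\ge2$ and a rational $0<\theta\le1/(100\sqrt p)$. Suppose that the formula in Theorem 6 has a unique satisfying assignment $a$, and that exactly one of $a_1,\dots,a_p$, say $a_j$, equals one. Without knowing $a$, one can construct in randomized time polynomial in $t$ rational matrices $\mathbf D\in\mathbb R^{n\times(M+n)}$ and $\mathbf A\in\mathbb R^{(n-p+1)\times n}$, with $t\le n\le Cpt/\theta^2$, such that the following holds with probability at least $1-2^{2-t}$:*

$$\mathbf D\mathbf D^*=\mathbf I_n,\qquad\delta_t^{\mathbf D}\le40\,\theta\sqrt p,$$

*and some $s$-synthesis-sparse $\mathbf f$ satisfies $\mathbf A\mathbf f=\mathbf b_1$, $\|\mathbf f\|_2\le1$, and $\|\mathbf f-\mathbf b_j\|_2\le\theta$.*

*Proof.* Let $n$ be the least power of four exceeding a large absolute multiple of $pt/\theta^2$. Let $\mathbf F$ be the $n\times n$ orthogonal Walsh–Hadamard matrix, whose entries $\pm1/\sqrt n$ are rational. Let $\mathbf R$ be an $(n-p)\times t$ matrix of independent random signs. We claim that, with probability at least $1-2^{1-t}$, the matrix $\mathbf R$ is injective and every $t$-sparse $\mathbf w$ satisfies

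$$\|(\mathbf F\mathbf w)_0\|_2\le\theta\|\mathbf w\|_2,\qquad\operatorname{dist}\big((\mathbf F\mathbf w)_1,\operatorname{range}\mathbf R\big)\ge\tfrac12\|\mathbf w\|_2.\tag{7}$$

The first inequality follows from $pt/n\le\theta^2$. The least singular value of $\mathbf R$ is at least $\sqrt n/2$ with probability at least $1-2^{-t}$, see [14, Chapter 9]. Moreover, Hoeffding's inequality, two $1/4$-nets, and a union bound over supports show that $\|\mathbf R^*(\mathbf F\mathbf w)_1\|_2\le\sqrt n\,\|\mathbf w\|_2/8$ for all $t$-sparse $\mathbf w$, except with probability $\binom nt81^te^{-n/512}\le2^{-t}$. The projection of $(\mathbf F\mathbf w)_1$ onto the range of $\mathbf R$ then has norm at most $\|\mathbf w\|_2/4$, whereas $\|(\mathbf F\mathbf w)_1\|_2\ge3\|\mathbf w\|_2/4$. This proves the claim.

Draw $\mathbf G$ as in (6) for $\mathbf B=\mathbf\Phi$, and put $\mathbf\Phi':=\mathbf R\mathbf G\mathbf\Phi$. We assume from now on that (6) and the claim hold. Every $t$-sparse null vector of $\mathbf\Phi'$ is then a multiple of $\mathbf x_a$. Let $\mathbf\Psi'$ consist of the $p$ rows of $\mathbf\Psi$ reading $a_1,\dots,a_p$, so that $\mathbf\Psi'\mathbf x_a=\mathbf b_j$. Let $\Lambda\ge1$ be an integer bounding the operator norms of $\mathbf\Phi'$ and $\mathbf\Psi'$. Define

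$$\mathbf E:=\lambda\begin{bmatrix}\mathbf\Psi'\\(\Lambda^t/\theta)\,\mathbf\Phi'\end{bmatrix},$$

where the rational $\lambda>0$ is small enough that $\|\mathbf E\|_{2\to2}^2\le\theta$.

The product of the squared nonzero singular values of an integer matrix is a positive integer. Hence, for $|S|\le t$, the nonzero singular values of $\mathbf\Phi'_S$ are at least $\Lambda^{1-t}$. A $t$-sparse $\mathbf z$ thus lies within $\Lambda^{t-1}\|\mathbf\Phi'\mathbf z\|_2$ of some multiple of $\mathbf x_a$. It follows that

$$\operatorname{dist}\big((\mathbf E\mathbf z)_0,\mathbb C\mathbf b_j\big)\le\theta\,\|(\mathbf E\mathbf z)_1\|_2\qquad\text{for all $t$-sparse }\mathbf z.\tag{8}$$

With $\mathbf T:=(\mathbf I+\mathbf E\mathbf E^*)^{-1}$, we set

$$\mathbf D:=\mathbf T\,\big[\,2\mathbf E\ \ \big|\ \ (\mathbf I-\mathbf E\mathbf E^*)\mathbf F\,\big],\qquad\mathbf A:=\mathbf A_0\mathbf T^{-1}.$$

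All entries are rationals of polynomial length, and

$$\mathbf D\mathbf D^*=\mathbf T\big(4\mathbf E\mathbf E^*+(\mathbf I-\mathbf E\mathbf E^*)^2\big)\mathbf T=\mathbf I.$$

Since $\mathbf E\mathbf x_a=\lambda\mathbf b_j$, the signal $\mathbf f:=\mathbf T\mathbf b_j$ is $s$-synthesis-sparse. It has the announced properties because $\mathbf A_0\mathbf b_j=\mathbf b_1$, $\|\mathbf T\|_{2\to2}\le1$, and $\|\mathbf I-\mathbf T\|_{2\to2}\le\theta$.

It remains to verify (D-RIP). A $t$-synthesis-sparse signal can be written as $\mathbf g=\mathbf T\mathbf h$, where

$$\mathbf h=\mathbf E\mathbf z+(\mathbf I-\mathbf E\mathbf E^*)\mathbf F\mathbf w$$

and $\mathbf z,\mathbf w$ are $t$-sparse. The vector $\mathbf h_1-(\mathbf F\mathbf w)_1$ belongs to the range of $\mathbf R$, so (7) gives $\|\mathbf w\|_2\le2\|\mathbf h_1\|_2$. In turn, $\|(\mathbf E\mathbf z)_1\|_2\le\|\mathbf h_1\|_2+\|\mathbf w\|_2\le3\|\mathbf h_1\|_2$. By (7) and (8), there is a scalar $\zeta$ with

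$$\|\mathbf h_0-\zeta\mathbf b_j\|_2\le\theta\|(\mathbf E\mathbf z)_1\|_2+2\theta\|\mathbf w\|_2\le7\theta\|\mathbf h_1\|_2.$$

The vector $\mathbf h':=(\zeta\mathbf b_j,\mathbf h_1)$ therefore satisfies

$$\|\mathbf A_0\mathbf h'\|_2=\|\mathbf h'\|_2,\qquad\|\mathbf h-\mathbf h'\|_2\le7\theta\|\mathbf h'\|_2,\qquad\|\mathbf g-\mathbf h'\|_2\le9\theta\|\mathbf h'\|_2.$$

As $\mathbf A\mathbf g=\mathbf A_0\mathbf h$, we conclude for $\mathbf g\ne\mathbf 0$ that

$$\frac{1-7\theta\sqrt p}{1+9\theta}\le\frac{\|\mathbf A\mathbf g\|_2}{\|\mathbf g\|_2}\le\frac{1+7\theta\sqrt p}{1-9\theta}.$$

Squaring and using $\theta\sqrt p\le1/100$ yields $\delta_t^{\mathbf D}\le40\,\theta\sqrt p$. □

A rough estimate of $\mathbf f$ does not identify $j$, but it rules out half of the candidates. A classical pruning argument, as in [20], shows that this is enough.

*Proof of Theorem 1.* Set $p:=2\lceil32/\varepsilon^2\rceil$ and choose a rational $0<\theta\le\varepsilon/(100\sqrt p)$. Suppose that a recovery algorithm exists, and take a formula with $\nu$ variables and a unique satisfying assignment $a$. For $i=0,\dots,\nu$, we build a list of at most $p/2$ strings containing the prefix $(a_1,\dots,a_i)$. The first list consists of the empty string.

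Given the $i$th list, extend its strings by one bit in both ways, which produces at most $p$ candidates. Introduce $p$ new variables indicating which candidate is a prefix of the assignment, the surplus ones being set to zero. With the usual auxiliary variables for gates, this gives a 3-CNF formula in $O(p\nu)$ variables that meets the hypotheses of Theorem 8. The index $j$ designates the correct candidate.

Apply Theorem 8 with $t$ polynomial in $\nu$ and large enough that $s\le t^\varepsilon$. With probability at least $1-1/(10\nu)$, the instance $(\mathbf D,\mathbf A,\mathbf b_1)$ meets all the promises of Theorem 1, with $c_\varepsilon:=\theta^2/(Cp)$.

Run the recovery algorithm $C\nu$ times independently on this instance. Say that a run *reports* an index $l\le p$ if its output satisfies $\|\widehat{\mathbf f}\|_2\le2$ and $|\widehat f_l|\ge\varepsilon/2$. No run reports more than $16/\varepsilon^2$ indices. A successful run satisfies

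$$\|\mathbf b_j-\widehat{\mathbf f}\|_2\le1-\varepsilon+\theta\le1-\varepsilon/2,$$

so it reports $j$. Keep the candidates reported in at least half of the runs. There are at most $32/\varepsilon^2\le p/2$ of them. By Hoeffding's inequality, the correct one is kept with probability at least $1-1/(10\nu)$.

After $\nu$ rounds, the list contains $a$ with probability at least $4/5$, and we find $a$ by testing the members of the list. By [22], NP = RP. □

**Remark.** Three variants follow from the same construction.

(i) *One missing measurement.* With $p=2$ and $\theta$ small, an estimate with relative error $2/3$ determines $j$, because $2/3<1/\sqrt2$. Achieving this accuracy is therefore already hard for $m=n-1$.

(ii) *The compressive regime.* Given $2s\le r\le t$, multiply $\mathbf A$ and $\mathbf y$ on the left by a normalized random sign matrix with $C\varepsilon^{-2}r\ln(eN/r)$ rows. With high probability, the product satisfies $\delta_r^{\mathbf D}\le3\varepsilon$, see [8]. Hardness thus persists for the customary number of measurements.

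(iii) *Smaller sparsity.* Take $t=2^{\lceil\nu^b\rceil}$ for a small $b>0$. A polynomial-time recovery algorithm for the range $s\le\exp((\ln\ln n)^5)$ would then solve 3-SAT in randomized time $2^{O(\nu^{b'})}$ for every $b'>0$. This would contradict the randomized exponential time hypothesis.
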